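\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsfonts, amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\E}{{\sf E}}
\newcommand{\p}{{\sf P}}
\newcommand{\Eh}{\widehat{\sf E}}
\newcommand{\var}{{\sf var}\,}
\newcommand{\ind}{\mathbb I}
\newcommand{\tolaw}{\xrightarrow{law}}

\begin{document}
\centerline{A SHORT PROOF OF THE CENTRAL LIMIT THEOREM}

\centerline{FOR REGULARIZED ESTIMATES OF PREDICTION ERROR}
\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Bulinski and Rakitko obtained a central limit theorem for the
cross-validated error estimates used to identify the significant
factors of a non-binary response. Their proof rests on Stein's method
for exchangeable random variables. We deduce the theorem in a few lines
from the classical central limit theorem. The regularized predictor
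equals its target with probability tending to one, and the estimated
penalty can then be removed by one pointwise inequality. The symmetry
and moment assumptions become unnecessary. We also correct a misprint in
the centering and prove the companion theorem for the whole sample.

\vskip 10mm

\noindent 1. INTRODUCTION

Suppose that a response $Y$, say the state of health of a patient, is
observed together with factors $X_1,\ldots,X_n$, only a few of which
matter. One way to find them is to predict $Y$ from each small
collection of factors and to compare the estimated prediction errors.
This is the idea of multifactor dimensionality reduction (MDR), see
Ritchie et al. (2001). To judge the accuracy of such estimates one needs
a central limit theorem (CLT). The obstacle is that their summands are
dependent, since both the predictor and the penalty function are
computed from the data.

For a binary response, Bulinski (2013) introduced regularized predictors
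and proved a CLT. The non-binary case was taken up in Bulinski and
Rakitko (2014a, 2015). We are concerned with Bulinski and Rakitko
(2014b), cited below as BR. Its main result, Theorem~2, treats an average
over $m_N=o(N)$ observations from each cross-validation fold, with a
general estimate of the penalty. The proof starts from a bound of
R\"ollin (2013), derives a CLT for exchangeable arrays, checks its
fourth-order moment conditions, and finally removes a random centering.
The passage from the estimated predictor to a fixed one is taken from the
earlier work. Theorem~3 of BR treats the whole sample, with the penalty
of Velez et al. (2007).

We prove both theorems, including that passage, using only the
Lindeberg--L\'evy theorem and Slutsky's lemma. The main point is that the
penalty is estimated to within $N^{-1/2}$, while the average fluctuates
on the larger scale $m_N^{-1/2}$. So the dependence can be discarded
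before any limit theorem is applied.

The ingredients have precedents. The binary case of Lemma~\ref{L} is
implicit in Bulinski (2013, relations (6) and (29)), where ties are
handled separately by Hoeffding's inequality; for plug-in rules on finite
sets see also Glick (1973). That a choice which is correct with
probability tending to one does not affect limit laws is familiar from
model selection (P\"otscher (1991)). Approximating a cross-validated
error by a sum of independent terms is the approach of Dudoit and van der
Laan (2005) and Bayle et al. (2020), whose results we do not need. Our
proof of Theorem~\ref{T2} is the usual linearization of a ratio, followed
by a count of weights that also occurs in BR.

In Section 2 we fix the notation and prove the only lemma. Section 3
contains the two limit theorems and their comparison with BR.

\vskip 10mm

\noindent 2. NOTATION AND AUXILIARY RESULTS

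Let $X=(X_1,\ldots,X_n)$ and $Y$ take values in
$\mathbb X=\{0,\ldots,s\}^n$ and $\mathbb Y=\{-m,\ldots,m\}$. Given a
penalty function $\psi:\mathbb Y\to\mathbb R_+$, the error of a predictor
$f:\mathbb X\to\mathbb Y$ is
$$
Err(f):=\E\,\psi(Y)|Y-f(X)|.
$$
BR write losses as double sums of indicators. Our notation agrees with
theirs because, for any $a:\mathbb Y\to\mathbb R$ and $z\in\mathbb Y$,
\begin{equation}\label{layers}
\sum_{i=0}^{2m-1}\;\sum_{i-m<|y|\le m}a(y)\,\ind\{Y=y,\,|z-y|>i\}
=a(Y)\,|Y-z|.
\end{equation}
Indeed, $|z-y|>i$ already forces $|y|>i-m$, and it holds for exactly
$|z-y|$ values of $i$.

Let $\xi^j=(X^j,Y^j)$, $j\in\mathbb N$, be independent copies of $(X,Y)$.
All index sets below are non-random subsets of $I_N=\{1,\ldots,N\}$, a
bar denotes the complement in $I_N$, and limits are taken as
$N\to\infty$. For $g:\mathbb X\times\mathbb Y\to\mathbb R$ put
$$
\Eh_W g:=\frac1{\sharp W}\sum_{j\in W}g(\xi^j),\qquad
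\E g:=\E g(X,Y),\qquad \var g:=\var g(X,Y).
$$
Every such $g$ is bounded, and the law of $\Eh_Wg$ depends on $W$ only
through $\sharp W$. Hence, if $\sharp W_N\to\infty$, the
Lindeberg--L\'evy theorem gives
\begin{equation}\label{clt}
\sqrt{\sharp W_N}\,\big(\Eh_{W_N}g-\E g\big)\tolaw\mathcal N(0,\var g),
\end{equation}
where $\mathcal N(0,0)$ is the unit mass at zero. In particular
$\Eh_{W_N}g-\E g=O_{\p}((\sharp W_N)^{-1/2})$. Here
$\eta_N=O_{\p}(a_N)$ means that $\eta_N/a_N$ is bounded in probability.
We write ``w.h.p.'' for ``on events whose probability tends to one''.
Two sequences that coincide w.h.p. have the same limit laws and the same
$O_{\p}$ bounds.

Fix an integer $K>1$ and let $q=[N/K]$. The folds are
$S_k=\{(k-1)q+1,\ldots,kq\}$ for $k<K$ and
$S_K=\{(K-1)q+1,\ldots,N\}$. An estimate of the penalty is given by one
function for each sample size, and $\widehat\psi(y,W)$ denotes its value
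at $y$ on the sample $(\xi^j)_{j\in W}$. Our only assumption about it is
condition (15) of BR:
\begin{equation}\label{pen}
\sqrt{\sharp S_k}\,\big(\widehat\psi(y,S_k)-\psi(y)\big)=O_{\p}(1),
\qquad y\in\mathbb Y,\quad k=1,\ldots,K.
\end{equation}
The law of $\widehat\psi(y,W)$ also depends only on $\sharp W$, and
$\sharp S_1$ runs through all positive integers. So \eqref{pen} remains
true with any $W_N$ in place of $S_k$, provided $\sharp W_N\to\infty$.

Now fix $\beta=(k_1,\ldots,k_r)$, $1\le k_1<\ldots<k_r\le n$, and write
$x_\beta=(x_{k_1},\ldots,x_{k_r})$. For $x\in\mathbb X$, $y\in\mathbb Y$
and integers $-m<z\le m$ put
$$
w_y(x):=\psi(y)\,\p(Y=y,\,X_\beta=x_\beta),\qquad
L_z(x):=\sum_{y<z}w_y(x)-\sum_{y\ge z}w_y(x).
$$
Predicting $z$ on the event $\{X_\beta=x_\beta\}$ contributes
$\sum_y|y-z|w_y(x)$ to the error. The increment of this sum from $z-1$ to
$z$ is $L_z(x)$, which is nondecreasing in $z$. Thus the optimal
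predictor based on $X_\beta$, with ties resolved downwards, is
\begin{equation}\label{f}
f(x)=f^\beta(x):=-m+\sharp\{z:\ L_z(x)<0\}.
\end{equation}
Define $\widehat L_z(x,W)$ like $L_z(x)$, with $\widehat\psi(y,W)$ in
place of $\psi(y)$ and frequencies in $(\xi^j)_{j\in W}$ in place of
probabilities. For positive numbers $\varepsilon_N$, the regularized
prediction algorithm $f_{PA}=\widehat f^\beta_{PA,\varepsilon}$ is
\begin{equation}\label{fpa}
f_{PA}(x,W):=-m+\sharp\{z:\ \widehat L_z(x,W)+\varepsilon_N<0\}.
\end{equation}

\begin{Lem}\label{L}
Assume \eqref{pen}. If $\varepsilon_N\to0$ and
$\varepsilon_N\sqrt{\sharp W_N}\to\infty$, then w.h.p.
$f_{PA}(x,W_N)=f(x)$ for all $x\in\mathbb X$.
\end{Lem}

{\it Proof.} By \eqref{clt} and \eqref{pen}, each of the finitely many
differences $\widehat L_z(x,W_N)-L_z(x)$ is
$O_{\p}((\sharp W_N)^{-1/2})$. So w.h.p. all of them are smaller than
$\varepsilon_N$ in modulus, that is,
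$$
L_z(x)<\widehat L_z(x,W_N)+\varepsilon_N<L_z(x)+2\varepsilon_N .
$$
If $L_z(x)\ge0$, the middle term is positive. If $L_z(x)<0$, it is
negative as soon as $2\varepsilon_N<|L_z(x)|$. Hence \eqref{f} and
\eqref{fpa} count the same $z$. $\square$

\begin{Rem}
BR refer to Bulinski and Rakitko (2014a) for the formulas defining
$f^\beta$ and $f_{PA}$, and we have not been able to collate
\eqref{f}--\eqref{fpa} with that text. The choice of conventions is
immaterial, however. The theorems use the predictors only through the
conclusion of Lemma~\ref{L}, at points with $\p(X=x)>0$. Its proof
applies to any rule determined by finitely many tests $L<0$, regularized
as $\widehat L+\varepsilon_N<0$, where
$\widehat L-L=O_{\p}((\sharp W_N)^{-1/2})$. This covers the opposite
treatment of ties (use $-L$) and tests written with conditional
probabilities, as in Bulinski (2013).
\end{Rem}

\vskip 10mm

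\noindent 3. DIRECT PROOF OF THE CENTRAL LIMIT THEOREM

Let $m_N\le q$ be positive integers and let $T_k$ consist of the first
$m_N$ elements of $S_k$. Consider the estimate
$$
\widehat R_N:=\frac1{Km_N}\sum_{k=1}^K\sum_{j\in T_k}
\widehat\psi(Y^j,S_k)\,\big|Y^j-f_{PA}(X^j,\overline{S_k})\big|.
$$

\begin{Th}\label{T1}
Assume \eqref{pen}. Let $m_N\to\infty$, $m_N/N\to0$, $\varepsilon_N\to0$
and $N^{1/2}\varepsilon_N\to\infty$. Then
\begin{equation}\label{main}
\sqrt{Km_N}\,\big(\widehat R_N-Err(f)\big)\tolaw\mathcal N(0,\sigma^2),
\qquad \sigma^2=\var\big(\psi(Y)|Y-f(X)|\big).
\end{equation}
\end{Th}

{\it Proof.} Put $h(x,y)=\psi(y)|y-f(x)|$ and $T=T_1\cup\ldots\cup T_K$,
so that $\E h=Err(f)$ and $\sharp T=Km_N$. By Lemma~\ref{L}, w.h.p. all
$K$ predictors $f_{PA}(\cdot,\overline{S_k})$ equal $f$. Since
$|y-f(x)|\le2m$, we then have
$$
\big|\widehat R_N-\Eh_Th\big|\le
2m\max_{y,k}\big|\widehat\psi(y,S_k)-\psi(y)\big|=O_{\p}(N^{-1/2}).
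$$
Consequently,
$$
\sqrt{Km_N}\,\big(\widehat R_N-Err(f)\big)
=\sqrt{\sharp T}\,\big(\Eh_Th-\E h\big)+O_{\p}\big(\sqrt{m_N/N}\,\big),
$$
and \eqref{main} follows from \eqref{clt} and Slutsky's lemma. $\square$

\begin{Rem}
Theorem~\ref{T1} contains Theorem 2 of BR, once a misprint there is
corrected. By \eqref{layers}, our $\sigma^2$ is the variance (14) of BR,
and their statistic is $\sqrt K\,\widehat R_N$. Relation \eqref{main}
reads
$$
\sqrt{m_N}\,\big(\sqrt K\,\widehat R_N-\sqrt K\,Err(f)\big)
\tolaw\mathcal N(0,\sigma^2).
$$
The centering $\sqrt K\,Err(f)$ appears correctly in formula (6) of BR,
but their theorem is printed with $Err(f)$. This adds
$\sqrt{m_N}(\sqrt K-1)Err(f)$, so the printed expression tends to
$+\infty$ in probability unless $Err(f)=0$, when the two versions agree.
\end{Rem}

\begin{Rem}
We have not used the symmetry, strong consistency or bounded fourth
moments of $\widehat\psi$, all of which BR assume, and $K$ need not divide
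$N$. Their condition $m_N^{1/2}\varepsilon_N\to\infty$ is stronger than
ours. Under it, the same proof allows $f_{PA}$ to be trained on any sets
of at least $m_N$ observations instead of $\overline{S_k}$.
\end{Rem}

When the whole sample is used, the error in $\widehat\psi$ contributes to
the limit. Let $p_y=\p(Y=y)$ and $e_y(x,y')=\ind\{y'=y\}$. As in
Theorem~3 of BR, take
\begin{equation}\label{velez}
\psi(y)=1/p_y,\qquad \widehat\psi(y,W)=1/\Eh_We_y\qquad(1/0:=0).
\end{equation}
Condition \eqref{pen} holds. Indeed, if $p_y>0$, it follows from
\eqref{clt} because $t\mapsto1/t$ is Lipschitz near $p_y$. If $p_y=0$,
both quantities in \eqref{velez} vanish a.s. Such values of $y$ are a.s.
never observed, and we omit them from now on. Put
$$
\widehat{Err}_K:=\frac1K\sum_{k=1}^K\frac1{\sharp S_k}\sum_{j\in S_k}
\widehat\psi(Y^j,\overline{S_k})\,
\big|Y^j-f_{PA}(X^j,\overline{S_k})\big|
$$
and $\mu_y:=\E\big(|Y-f(X)|\,\big|\,Y=y\big)$. The next statement is
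Theorem~3 of BR; by \eqref{layers}, the variable $V$ is the same as
theirs.

\begin{Th}\label{T2}
Let $\psi$ and $\widehat\psi$ be given by \eqref{velez}, and let
$\varepsilon_N\to0$, $N^{1/2}\varepsilon_N\to\infty$. Then
$$
\sqrt N\,\big(\widehat{Err}_K-Err(f)\big)\tolaw\mathcal N(0,\var V),
\qquad V=\frac{|Y-f(X)|-\mu_Y}{p_Y}.
$$
\end{Th}

{\it Proof.} Put $g_y(x,y')=\ind\{y'=y\}|y-f(x)|$. Then
$\E g_y=\mu_y\E e_y$ and $Err(f)=\sum_y\mu_y$. By Lemma~\ref{L}, and
since the denominators below tend to $p_y>0$ in probability, w.h.p.
$$
\widehat{Err}_K-Err(f)=\sum_y\frac1K\sum_{k=1}^K
\frac{\Eh_{S_k}g_y-\mu_y\,\Eh_{\overline{S_k}}\,e_y}
{\Eh_{\overline{S_k}}\,e_y}.
$$
By \eqref{clt}, each numerator is $O_{\p}(N^{-1/2})$ and each denominator
is $p_y+O_{\p}(N^{-1/2})$. Replacing the denominators by $p_y$ therefore
changes the sum by $O_{\p}(N^{-1})$.

An index $j$ lies in one fold, of size $N/K+O(1)$, and in $K-1$
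complements of folds, each of size $(K-1)N/K+O(1)$. So both averages
$\frac1K\sum_k\Eh_{S_k}$ and $\frac1K\sum_k\Eh_{\overline{S_k}}$ give
every observation the weight $N^{-1}+O(N^{-2})$, uniformly in $j$. On a
bounded function they differ from $\Eh_{I_N}$ by $O(N^{-1})$. Thus
$$
\widehat{Err}_K-Err(f)=\Eh_{I_N}v+O_{\p}(N^{-1}),\qquad
v:=\sum_y\frac{g_y-\mu_ye_y}{p_y}.
$$
Since $v(X,Y)=V$ and $\E v=0$, it remains to apply \eqref{clt} and
Slutsky's lemma. $\square$

\begin{Rem}
The same proof works with $\widehat\psi(\cdot,S_k)$ in place of
$\widehat\psi(\cdot,\overline{S_k})$, and gives the same limit. For a
binary response this is Theorem~2 of Bulinski (2013). The general CLT for
exchangeable arrays (Lemma~1 of BR) is neither used nor reproved here.
\end{Rem}

\vskip 10mm

\noindent BIBLIOGRAPHY
\vskip 3mm

\noindent Bayle, P., Bayle, A., Janson, L., Mackey, L. (2020).
Cross-validation confidence intervals for test error. {\it Advances in
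Neural Information Processing Systems} \textbf{33}. arXiv:2007.12671.
\vskip 3mm

\noindent Bulinski, A.V. (2013). Central limit theorem related to
MDR-method. arXiv:1301.6609.
\vskip 3mm

\noindent Bulinski, A.V., Rakitko, A.S. (2014a). Estimation of nonbinary
random response. {\it Dokl. Math.} \textbf{89}(2), 225--229.
\vskip 3mm

\noindent Bulinski, A.V., Rakitko, A.S. (2014b). Simulation and
analytical approach to the identification of significant factors.
arXiv:1406.1138.
\vskip 3mm

\noindent Bulinski, A.V., Rakitko, A.S. (2015). MDR method for nonbinary
response variable. {\it J. Multivariate Anal.} \textbf{135}, 25--42.
\vskip 3mm

\noindent Dudoit, S., van der Laan, M.J. (2005). Asymptotics of
cross-validated risk estimation in estimator selection and performance
assessment. {\it Stat. Methodol.} \textbf{2}(2), 131--154.
\vskip 3mm

\noindent Glick, N. (1973). Sample-based multinomial classification.
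{\it Biometrics} \textbf{29}(2), 241--256.
\vskip 3mm

\noindent P\"otscher, B.M. (1991). Effects of model selection on
inference. {\it Econometric Theory} \textbf{7}(2), 163--185.
\vskip 3mm

\noindent Ritchie, M.D., et al. (2001). Multifactor-dimensionality
reduction reveals high-order interactions among estrogen-metabolism genes
in sporadic breast cancer. {\it Am. J. Hum. Genet.} \textbf{69}(1),
138--147.
\vskip 3mm

\noindent R\"ollin, A. (2013). Stein's method in high dimensions with
applications. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.}
\textbf{49}(2), 529--549.
\vskip 3mm

\noindent Velez, D.R., et al. (2007). A balanced accuracy function for
epistasis modeling in imbalanced datasets using multifactor
dimensionality reduction. {\it Genet. Epidemiol.} \textbf{31}(4),
306--315.

\end{document}
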